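\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\FSDP}{F_{\operatorname{SDP}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{\textbf{The Optimal Constant Relating the Multivariate\\ SDP Fidelity to the Average Pairwise Fidelity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
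\maketitle

\begin{abstract}
The similarity of $r$ quantum states can be measured by aligning their purifications one pair at a time, which gives the average pairwise Uhlmann fidelity $F_U$, or all at once, which gives the multivariate semi-definite programming (SDP) fidelity $\FSDP$. The comparison theorem of Nuradha, Mishra, Leditzky, and Wilde implies $F_U^2\leq\FSDP\leq F_U$, and hence $1-\FSDP\leq 2(1-F_U)$. We prove that all tuples of $r\geq2$ finite-dimensional states satisfy
\[
1-\FSDP\leq(1+f_r)(1-F_U),\qquad f_r=\sqrt{\frac{r-2}{2(r-1)}},
\]
and that $1+f_r$ is the smallest dimension-independent constant for every $r$. The best constant valid for all $r$ is thus $1+1/\sqrt2$. A reflection principle supplies two further linear bounds. For $r\geq3$, these results determine the minimum of $\FSDP$ given $F_U$, over all finite dimensions, whenever $F_U\geq f_r$ or $F_U\leq\sqrt{2/((r-1)(r-2))}$. For three and four states they determine the entire set of attainable pairs $(F_U,\FSDP)$. We also observe that the secrecy-based multivariate fidelity equals $\FSDP$. As an application, the Bures--Wasserstein variance of a finite ensemble of positive semi-definite matrices is at most $(2+\sqrt2)/4$ times the mean squared distance between two independent samples, and no smaller universal constant works.
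\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Uhlmann's theorem~\cite{Uhl76} says that two quantum states have purifications whose overlap equals the fidelity of the states. With three or more states, the optimal choices for different pairs can conflict, so that no single family of purifications attains all pairwise fidelities. This paper determines the worst-case size of the resulting loss, measured in total squared distance, for every number of states.

\subsection{Multivariate fidelities and known comparisons}

The Uhlmann and Holevo fidelities of states $\rho$ and $\sigma$ are $F(\rho,\sigma)\coloneqq\|\sqrt\rho\sqrt\sigma\|_1$ and $F_H(\rho,\sigma)\coloneqq\Tr[\sqrt\rho\sqrt\sigma]$. Nuradha, Mishra, Leditzky, and Wilde~\cite{NMLW24} studied the following extensions to a tuple $(\rho_1,\ldots,\rho_r)$:
\begin{align}
F_U&\coloneqq\frac{1}{r(r-1)}\sum_{i\neq j}F(\rho_i,\rho_j),
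\qquad
F_H\coloneqq\frac{1}{r(r-1)}\sum_{i\neq j}F_H(\rho_i,\rho_j),\\
\FSDP&\coloneqq\frac{1}{r(r-1)}\max\bigg\{\sum_{i\neq j}\Tr[X_{ij}]:(X_{ij})_{i,j=1}^r\geq0,\ X_{ii}=\rho_i\ \forall i\bigg\},\label{eq:def-sdp}\\
F_S&\coloneqq\frac{rS^2-1}{r-1},\qquad S\coloneqq\max_{\sigma}\frac1r\sum_{i=1}^rF(\rho_i,\sigma).\label{eq:def-FS}
\end{align}
The first two are the average pairwise Uhlmann and Holevo fidelities. The third is the multivariate SDP fidelity, written in the form of \cite[Proposition~5.10]{NMLW24}. The fourth is the secrecy-based multivariate fidelity; here $\sigma$ ranges over states, and $S$ is the secrecy measure of~\cite{KRS09}. These quantities are tied together by \cite[Theorem~5.33]{NMLW24}:
\begin{equation}\label{eq:old-chain}
F_H\leq F_S\leq\FSDP\leq F_U\leq\sqrt{F_H}.
\end{equation}
In particular,
\begin{equation}\label{eq:old-bound}
\FSDP\geq F_U^2,\qquad\text{and so}\qquad 1-\FSDP\leq2(1-F_U).
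\end{equation}
The same paper has a lower bound in terms of matchings \cite[Proposition~5.34]{NMLW24}. Averaged over permutations, it gives $\FSDP\geq F_U/(r-1)$ for even $r$ and $\FSDP\geq F_U/r$ for odd $r$.

The optimization in~\eqref{eq:def-FS} is, up to normalization, the Bures--Wasserstein barycenter problem~\cite{AC11,BJL19}. It is also closely related to orthogonal Procrustes rotation of several matrices~\cite{tB77}. Afham, Kueng, and Ferrie~\cite{AKF22} gave an SDP and a fixed-point equation for it, and they bounded its value from above by pairwise fidelities. More recently, Sra~\cite[Theorem~C.4]{Sra26} bounded the barycenter variance from below by pairwise distances, for a family of metrics that includes the Bures distance. Both bounds go in the direction of $\FSDP\leq F_U$. We study the reverse direction, for which the bounds from~\cite{NMLW24} quoted above are the best that we know in the literature.

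\subsection{Contributions}

Our central result (Theorem~\ref{thm:constant}) replaces the constant $2$ in~\eqref{eq:old-bound} by $1+f_r$, where
\begin{equation}
f_r\coloneqq\sqrt{\frac{r-2}{2(r-1)}}<\frac1{\sqrt2}.
\end{equation}
It holds for every $r\geq2$ in every finite dimension, and no smaller dimension-independent constant is valid (Corollary~\ref{cor:uhlmann}). No argument passing through $F_H$ can give this improvement. Indeed, the pure states with vectors $\sqrt x\,|0\rangle+\sqrt{1-x}\,|i\rangle$ have $F_U=x$ and $F_H=x^2$ for each $x\in[0,1]$.

Next, we show that valid linear inequalities between $F_U$ and $\FSDP$, in their homogeneous form, come in pairs (Proposition~\ref{prop:reflection}). This turns bounds for similar states into bounds for nearly orthogonal states. We also note that the second inequality in~\eqref{eq:old-chain} is always an equality (Proposition~\ref{prop:secrecy}).

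Theorem~\ref{thm:main} collects these facts into a refinement of~\eqref{eq:old-chain}. For $r\in\{3,4\}$ it describes all attainable pairs $(F_U,\FSDP)$. For $r\geq5$ it does so outside an explicit middle interval of values of $F_U$. Inside that interval we do not improve on $\FSDP\geq F_U^2$.

The extremal tuples come from known configurations. They are built from the half-dimensional equi-isoclinic tight fusion frames of Lemmens and Seidel~\cite{LS73}, whose complex case is treated by Fickus, Gomez-Leos, and Iverson~\cite{FGI24}, and from their Naimark complements. The new work lies in proving that no tuple of states does worse. We pass to a hypothetical worst counterexample and use its first-order conditions, a strategy familiar from the study of maximal projection constants~\cite{KT94}. These conditions impose incompatible moment inequalities on the spectra of an associated measurement.

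\subsection{Paper organization}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:forms} lists the formulations of the SDP fidelity that we need and identifies it with $F_S$. Section~\ref{sec:relations} contains the main theorem, its ingredients, and its consequences. Section~\ref{sec:conclusion} poses open questions. The longer proofs, including that of Theorem~\ref{thm:constant}, are in Appendix~\ref{app:proofs}.

\section{Notations and background}\label{sec:notation}

All matrices are complex and of finite size, and PSD stands for positive semi-definite. We write $\langle u,v\rangle\coloneqq\Tr[u^\dagger v]$ and $\|u\|_2^2\coloneqq\langle u,u\rangle$. A state is a PSD matrix of unit trace, and a POVM is a tuple of PSD matrices that sum to $I$. Sums over $i\neq j$ run over ordered pairs, and throughout
\begin{equation}
m\coloneqq r-1.
\end{equation}
The formula for $F$ applies to all PSD matrices, and their Bures distance is given by $d_B(\rho,\sigma)^2\coloneqq\Tr[\rho]+\Tr[\sigma]-2F(\rho,\sigma)$.

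A \emph{factor} of a PSD matrix $\rho$ is a rectangular matrix $u$ with $uu^\dagger=\rho$, that is, a purification written as a matrix. We use two standard facts. First, if $u$ and $v$ are factors of the same matrix, with $k$ and $n\geq k$ columns respectively, then
\begin{equation}\label{eq:factor-freedom}
v=uV\quad\text{for some $V$ with }VV^\dagger=I_k.
\end{equation}
Second, if $u$ and $v$ are factors of $\rho$ and $\sigma$ of the same size, then Uhlmann's theorem states that
\begin{equation}\label{eq:uhlmann}
F(\rho,\sigma)=\max_{W\text{ unitary}}\re\langle u,vW\rangle.
\end{equation}

We need two compact sets of Hermitian $r\times r$ block matrices with $k\times k$ blocks. The convex set $\cK_k$ consists of the PSD ones whose diagonal blocks equal $I_k$. The set $\cU_k$ consists of those whose diagonal blocks vanish and whose other blocks are unitary.

\section{Equivalent forms of multivariate SDP fidelity}\label{sec:forms}

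Our proofs vary the traces of the $\rho_i$, so we work with unnormalized quantities.

\begin{definition}[Pairwise and joint overlaps]
For PSD matrices $\rho_1,\ldots,\rho_r$ of the same size, set
\begin{equation}
\sT\coloneqq\sum_i\Tr[\rho_i],\qquad
\sP\coloneqq\sum_{i\neq j}F(\rho_i,\rho_j),\qquad
\sQ\coloneqq\sup\bigg\|\sum_iv_i\bigg\|_2^2,
\end{equation}
where the supremum is over factors $v_i$ of $\rho_i$ with a common, arbitrary number of columns.
\end{definition}

The next proposition restates formulations from \cite[Section~5.2]{NMLW24} in this notation.

\begin{proposition}[Formulations of the overlaps]\label{prop:forms}
Let $u_i$ be a factor of $\rho_i$ with $k$ columns, and let $u\coloneqq[u_1\ \cdots\ u_r]$. Then
\begin{align}
\sP&=\max_{U\in\cU_k}\langle u,uU\rangle,\qquad\sQ=\max_{K\in\cK_k}\langle u,uK\rangle,\label{eq:UK}\\
\sQ&=\max\bigg\{\sum_{i,j}\Tr[X_{ij}]:(X_{ij})_{i,j}\geq0,\ X_{ii}=\rho_i\ \forall i\bigg\}\label{eq:Q-primal}\\
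&=\inf\bigg\{\sum_i\Tr[Y_i\rho_i]:\sum_i|i\rangle\!\langle i|\otimes Y_i\geq\sum_{i,j}|i\rangle\!\langle j|\otimes I\bigg\}.\label{eq:Q-dual}
\end{align}
In particular, for states,
\begin{equation}\label{eq:dictionary}
\sT=r,\qquad\sP=rmF_U,\qquad\sQ=r+rm\FSDP.
\end{equation}
\end{proposition}

\begin{proof}
We have $\langle u,uU\rangle=2\sum_{i<j}\re\langle u_i,u_jU_{ji}\rangle$, so the formula for $\sP$ follows from~\eqref{eq:uhlmann}. By~\eqref{eq:factor-freedom}, after padding with zero columns, every family of factors has the form $v_i=u_iV_i$ with $V_iV_i^\dagger=I_k$. The block matrices $K=(V_iV_j^\dagger)_{i,j}$ exhaust $\cK_k$, and $\|\sum_iv_i\|_2^2=\langle u,uK\rangle$. This proves~\eqref{eq:UK}. Similarly, the block matrices $(v_iv_j^\dagger)_{i,j}$ exhaust the feasible set of~\eqref{eq:Q-primal}. Finally, \eqref{eq:Q-dual} is the dual SDP of~\eqref{eq:Q-primal}, and $Y_i=(r+1)I$ is strictly feasible, so there is no duality gap.
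\end{proof}

The following observation is a matrix version of the equivalence between barycenter and multi-marginal transport problems~\cite{AC11}; see also~\cite{BJL19,AKF22}.

\begin{proposition}[Secrecy-based fidelity equals SDP fidelity]\label{prop:secrecy}
For PSD matrices $\rho_1,\ldots,\rho_r$,
\begin{equation}\label{eq:Q-barycenter}
\sqrt{\sQ}=\max_{\sigma\textnormal{ a state}}\sum_iF(\rho_i,\sigma).
\end{equation}
Consequently, $F_S=\FSDP$ for every tuple of states.
\end{proposition}

\begin{proof}
We have $\sqrt\sQ=\sup\sum_i\re\langle w,v_i\rangle$, where the supremum is over factors $v_i$ of $\rho_i$ and matrices $w$ of the same size with $\|w\|_2=1$. We may assume that these have at least as many columns as rows. For fixed $w$, the $v_i$ can be optimized separately, and~\eqref{eq:uhlmann} gives $\sum_iF(\rho_i,ww^\dagger)$. Every state has the form $ww^\dagger$, which proves~\eqref{eq:Q-barycenter}. For states, it follows that $r^2S^2=r+rm\FSDP$.
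\end{proof}

\begin{remark}[Pure states]
The pure-state formula for $F_S$ in \cite[Section~5.3]{NMLW24} optimizes over phases only. This amounts to requiring $\sigma$ in~\eqref{eq:def-FS} to be pure, and in general it gives only a lower bound on $F_S$. For example, for the four tetrahedral qubit states the unique optimizer is $\sigma=I/2$. We use only the definition~\eqref{eq:def-FS}.
\end{remark}

\section{Sharp relations between multivariate fidelities}\label{sec:relations}

For $s<t$, let $\ell_{s,t}(x)\coloneqq(s+t)x-st$. This is the line through $(s,s^2)$ and $(t,t^2)$, so it lies strictly above $x^2$ for $s<x<t$. For $r\geq3$, define
\begin{align}
g_r&\coloneqq\frac1{mf_r}=\sqrt{\frac{2}{(r-1)(r-2)}},\\
\Phi_r(x)&\coloneqq\max\big\{x^2,\ \ell_{0,1/m}(x),\ \ell_{1/m,g_r}(x),\ \ell_{f_r,1}(x)\big\}.
\end{align}

\begin{theorem}[Refined inequalities between multivariate fidelities]\label{thm:main}
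Let $r\geq3$.
\begin{enumerate}
\item[(i)] Every tuple of $r$ finite-dimensional states satisfies
\begin{equation}\label{eq:new-chain}
\max\{F_H,\Phi_r(F_U)\}\leq F_S=\FSDP\leq F_U\leq\sqrt{F_H}.
\end{equation}
\item[(ii)] For every $x\in[0,g_r]\cup[f_r,1]$ and every $y\in[\Phi_r(x),x]$, there is a tuple of $r$ states, in some finite dimension, with $F_U=x$ and $\FSDP=y$.
\item[(iii)] For $r\in\{3,4\}$, the set of pairs $(F_U,\FSDP)$ attained in finite dimensions is exactly $\{(x,y):0\leq x\leq1,\ \Phi_r(x)\leq y\leq x\}$.
\end{enumerate}
\end{theorem}

For example, $\Phi_3(x)=\max\{x/2,(3x-1)/2\}$ on $[0,1]$. The proof, given in Section~\ref{sec:proof-main}, combines the three results that follow.

\subsection{Main inequality}

\begin{theorem}[Pairwise overlap versus joint overlap]\label{thm:constant}
Let $r\geq2$, $a\coloneqq1/(1+f_r)$, and $\beta\coloneqq m-ra$. All PSD matrices $\rho_1,\ldots,\rho_r$ of the same finite size satisfy
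\begin{equation}\label{eq:main-linear}
\sP\leq a\,\sQ+\beta\,\sT,
\end{equation}
or equivalently,
\begin{equation}\label{eq:main-distance}
r\sT-\sQ\leq(1+f_r)(m\sT-\sP).
\end{equation}
\end{theorem}

\begin{proof}
For $r=2$, the claim is $\sP\leq\sQ-\sT$, which holds with equality by~\eqref{eq:uhlmann}. See Appendix~\ref{app:three} for $r=3$, and Appendices~\ref{app:extremal} and~\ref{app:general} for $r\geq4$.
\end{proof}

\subsection{Reflection of linear inequalities}

\begin{proposition}[Reflection principle]\label{prop:reflection}
Fix $r\geq2$ and real numbers $\alpha\geq0$ and $b$ with $\alpha+b>0$. Suppose that $\sP\leq\alpha\sQ+b\sT$ for all $r$-tuples of PSD matrices in all finite dimensions. Then all such tuples also satisfy
\begin{equation}
\sP\leq(\alpha+b)\sQ-b\sT.
\end{equation}
\end{proposition}

\begin{proof}
Fix $k$ and $U\in\cU_k$, and note that $-U\in\cU_k$. Every state $G$ on $\mathbb C^{rk}$ can be written as $u^\dagger u$, where $u=[u_1\ \cdots\ u_r]$ and each $u_i$ has $k$ columns. The hypothesis for $\rho_i=u_iu_i^\dagger$, together with~\eqref{eq:UK}, gives
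\begin{equation}
\min_G\max_{K\in\cK_k}\Tr[G(\alpha K+bI+U)]\geq0.
\end{equation}
Both sets are compact and convex, and the objective is affine in each variable. By the minimax theorem, some $K\in\cK_k$ satisfies $\alpha K+bI+U\geq0$. Hence $K'\coloneqq(\alpha K+bI+U)/(\alpha+b)$ belongs to $\cK_k$, and
\begin{equation}
U=(\alpha+b)K'-bI-\alpha K\leq(\alpha+b)K'-bI.
\end{equation}
Since $k$ and $U$ were arbitrary, the claim follows from~\eqref{eq:UK}.
\end{proof}

\subsection{Extremal tuples}

\begin{proposition}[Attainable points on the parabola]\label{prop:examples}
Let $r\geq3$. For each $x\in\{0,1/m,g_r,f_r,1\}$, there is a tuple of $r$ states with $F_U=x$ and $\FSDP=x^2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

For $x=f_r$, the states are normalized projections onto subspaces of half the ambient dimension. For $r=3$ and $r=4$, one can take the trine and the tetrahedral qubit states.

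\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

By~\eqref{eq:dictionary}, for states an inequality $\sP\leq\alpha\sQ+b\sT$ reads
\begin{equation}
F_U\leq\alpha\FSDP+\frac{\alpha+b}{m}.
\end{equation}
Note that $a+\beta=maf_r$. The pair $(\alpha,b)=(a,\beta)$ from Theorem~\ref{thm:constant} therefore gives $\FSDP\geq\ell_{f_r,1}(F_U)$. Its reflection $(maf_r,-\beta)$ gives
\begin{equation}
\FSDP\geq\frac{1+f_r}{mf_r}F_U-\frac1{m^2f_r}=\ell_{1/m,g_r}(F_U).
\end{equation}
The pair $(0,m)$ is valid because $d_B^2\geq0$, and its reflection $(m,-m)$ gives $\FSDP\geq\ell_{0,1/m}(F_U)$. Together with~\eqref{eq:old-chain} and Proposition~\ref{prop:secrecy}, these bounds prove (i).

Both $F_U$ and $\FSDP$ have the direct-sum property \cite[Theorems~5.5 and~5.15]{NMLW24}: for $s\in[0,1]$, the value on $(s\rho_i\oplus(1-s)\rho_i')_i$ is the corresponding convex combination of the values on $(\rho_i)_i$ and $(\rho_i')_i$. The set of attainable pairs is thus convex. By Proposition~\ref{prop:examples}, it contains the diagonal $y=x$ over $[0,1]$ and the chords of the parabola over $[0,1/m]$, $[1/m,g_r]$, and $[f_r,1]$. These chords lie on or below the graph of $\Phi_r$ by definition, so convexity gives (ii). Part (iii) follows because $g_3=1$ and $g_4=f_4$. \qed

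\subsection{Consequences for purifications and barycenters}

\begin{corollary}[Simultaneous Uhlmann theorem]\label{cor:uhlmann}
Let $r\geq2$. Any $r$ finite-dimensional states satisfy $1-\FSDP\leq(1+f_r)(1-F_U)$. Equivalently, they have purifications $|\psi_1\rangle,\ldots,|\psi_r\rangle$ on a common space such that
\begin{equation}
\sum_{i<j}\big\||\psi_i\rangle-|\psi_j\rangle\big\|^2\leq(1+f_r)\sum_{i<j}d_B(\rho_i,\rho_j)^2.
\end{equation}
For each $r$, no smaller constant is valid in all finite dimensions.
\end{corollary}

\begin{proof}
For factors $v_i$ of $\rho_i$, we have $\sum_{i<j}\|v_i-v_j\|_2^2=r\sT-\|\sum_iv_i\|_2^2$, whose minimum is $r\sT-\sQ$. Also $\sum_{i<j}d_B(\rho_i,\rho_j)^2=m\sT-\sP$. So both statements are forms of~\eqref{eq:main-distance}. Equality holds, with both sides nonzero, when $(F_U,\FSDP)=(f_r,f_r^2)$. This pair is attained by Proposition~\ref{prop:examples} if $r\geq3$, and by orthogonal states if $r=2$.
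\end{proof}

\begin{corollary}[Bures--Wasserstein variance]\label{cor:variance}
Let $\rho_1,\ldots,\rho_n$ be PSD matrices of the same finite size, and let $(w_1,\ldots,w_n)$ be a probability vector. Then
\begin{equation}
\min_{\omega\geq0}\sum_iw_i\,d_B(\rho_i,\omega)^2\leq\frac{2+\sqrt2}{4}\sum_{i,j}w_iw_j\,d_B(\rho_i,\rho_j)^2.
\end{equation}
No smaller constant is valid for all $n$ and all dimensions.
\end{corollary}

\begin{proof}
Write $\omega=s^2\sigma$ with $\sigma$ a state and minimize over $s\geq0$. The left-hand side becomes
\begin{equation}
\sum_iw_i\Tr[\rho_i]-\Big(\max_\sigma\sum_iw_iF(\rho_i,\sigma)\Big)^2,
\end{equation}
which is continuous in the weights. For $r$ equal weights it equals $(r\sT-\sQ)/r^2$ by~\eqref{eq:Q-barycenter}, while the double sum equals $2(m\sT-\sP)/r^2$. By~\eqref{eq:main-distance} and Corollary~\ref{cor:uhlmann}, the optimal constant in this case is $(1+f_r)/2$, which increases to $(2+\sqrt2)/4$. Rational weights reduce to equal weights by repeating matrices, and general weights follow by continuity.
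\end{proof}

\section{Concluding remarks and future directions}\label{sec:conclusion}

For every number of states, we found the optimal dimension-independent constant by which $1-\FSDP$ can exceed $1-F_U$. We also found the exact trade-off between the two fidelities at both ends of the range of $F_U$, and on the whole range for three and four states. The following questions are not settled here.
\begin{enumerate}
\item What is the infimum of $\FSDP$ given $F_U=x$ when $r\geq5$ and $g_r<x<f_r$? By Appendix~\ref{app:examples}, it equals $x^2$ whenever an equi-isoclinic tight fusion frame with $r$ subspaces and parameter $x$ exists.
\item What is the optimal constant in a fixed dimension? The dimension of our extremal tuples grows exponentially with $r$.
\item Which triples $(F_H,\FSDP,F_U)$ are attainable?
\end{enumerate}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:constant} (Three matrices)}\label{app:three}

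Here $a=2/3$ and $\beta=0$, so we must show that $\sP\leq\frac23\sQ$. By~\eqref{eq:uhlmann}, there are square factors $w_j$ of $\rho_j$ and a unitary $W$ such that
\begin{equation}
\re\langle w_1,w_2\rangle=F(\rho_1,\rho_2),\quad
\re\langle w_2,w_3\rangle=F(\rho_2,\rho_3),\quad
\re\langle w_3,w_1W\rangle=F(\rho_3,\rho_1).
\end{equation}
Write $W=R^3$ with $R=e^{\mathrm i\Theta}$ and $\Theta$ Hermitian, and set $u_j\coloneqq w_jR^{-j}$. Then $F(\rho_j,\rho_{j+1})=\re\langle u_j,u_{j+1}R\rangle$ for $j=1,2,3$, where $\rho_4\coloneqq\rho_1$ and $u_4\coloneqq u_1$. Put $\omega\coloneqq e^{2\pi\mathrm i/3}$ and $\hat u_k\coloneqq\sum_{j=1}^3\omega^{jk}u_j$. Parseval's identity gives
\begin{equation}
\sP=2\re\sum_{j=1}^3\langle u_j,u_{j+1}R\rangle=\frac23\sum_{k=1}^3\langle\hat u_k,\hat u_kD_k\rangle,\qquad D_k\coloneqq\cos\Big(\Theta-\frac{2\pi k}3I\Big).
\end{equation}

The $D_k$ are commuting Hermitian contractions that sum to zero. If three numbers in $[-1,1]$ sum to zero, then at most one is positive or at most one is negative, so their positive parts sum to at most one. Hence there are PSD matrices $C_k\geq D_k$ with $C_1+C_2+C_3=I$. The matrix
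\begin{equation}
v_j\coloneqq\big[\omega^{j}u_jC_1^{1/2}\quad\omega^{2j}u_jC_2^{1/2}\quad\omega^{3j}u_jC_3^{1/2}\big]
\end{equation}
is a factor of $\rho_j$. Therefore $\sQ\geq\|\sum_jv_j\|_2^2=\sum_k\langle\hat u_k,\hat u_kC_k\rangle\geq\frac32\sP$. \qed

\subsection{Structure of an extremal counterexample}\label{app:extremal}

For positive definite matrices, the next lemma is the known optimality condition for the barycenter~\cite{AC11,BJL19,AKF22}. We need it for singular matrices as well, so we include a proof.

\begin{lemma}[Optimal factors come from a POVM]\label{lem:povm}
Let $v_1,\ldots,v_r$ be factors of $\rho_1,\ldots,\rho_r$ such that $\xi\coloneqq\sum_iv_i$ satisfies $\|\xi\|_2^2=\sQ$. Then there is a POVM $(M_i)_{i=1}^r$ with $v_i=M_i\xi$ for all $i$.
\end{lemma}

\begin{proof}
Let $(Y_i)_i$ be feasible in~\eqref{eq:Q-dual}. The diagonal blocks of the constraint give $Y_i\geq I$. Put $Z\coloneqq\sum_iY_i^{-1}$. Testing the constraint on the vectors $\sum_i|i\rangle\otimes Y_i^{-1}|\psi\rangle$ gives $Z\geq Z^2$, so $Z\leq I$. Expanding the left-hand side shows that
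\begin{equation}
\sum_i\big\|Y_i^{1/2}(v_i-Y_i^{-1}\xi)\big\|_2^2+\langle\xi,(I-Z)\xi\rangle=\sum_i\Tr[Y_i\rho_i]-\sQ.
\end{equation}
Take a minimizing sequence in~\eqref{eq:Q-dual} along which each $Y_i^{-1}$ converges, say to $M_i$. The right-hand side tends to zero. Since $Y_i\geq I$, we obtain $v_i=M_i\xi$. The PSD matrix $I-\sum_iM_i$ annihilates $\xi$, so adding it to $M_1$ gives the required POVM.
\end{proof}

\begin{lemma}[First-order conditions]\label{lem:stationary}
Suppose that~\eqref{eq:main-linear} fails for some tuple of $d\times d$ PSD matrices. Then there exist a number $\eta>0$, a PSD matrix $\sigma$ and a POVM $(M_i)_{i=1}^r$ on $\mathbb C^d$, and $d\times rd$ matrices $x_i$, $z_i$, and $y_{ij}$ for $i\neq j$, such that
\begin{align}
&y_{ij}y_{ij}^\dagger=\sigma=x_ix_i^\dagger+z_iz_i^\dagger,\qquad M_iz_i=0,\qquad\sum_i\|M_ix_i\|_2^2=1,\label{eq:structure}\\
&\sum_{j:j\neq i}M_jy_{ij}=\big(aI+(\beta+\eta)M_i\big)x_i\qquad\text{for every }i.\label{eq:stationary}
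\end{align}
\end{lemma}

\begin{proof}
For $u=[u_1\ \cdots\ u_r]$ with $d\times d$ blocks, let $\sP(u)$ and $\sQ(u)$ be the overlaps of $(u_iu_i^\dagger)_i$. By~\eqref{eq:UK}, they are continuous and homogeneous of degree two in $u$, and $\sT=\|u\|_2^2$. Let $u$ maximize $\sP-a\sQ$ on the unit sphere. By assumption, the maximum is $b=\beta+\eta$ with $\eta>0$. Choose $U\in\cU_d$ with $\sP(u)=\langle u,uU\rangle$. Then
\begin{equation}\label{eq:touch}
\langle w,w(U-bI)\rangle\leq a\,\sQ(w)\quad\text{for all $w$, with equality at $w=u$.}
\end{equation}

Let $\cK^\star$ be the compact convex set of all $K\in\cK_d$ with $\langle u,uK\rangle=\sQ(u)$. Fix a $d\times rd$ matrix $\Delta$, and for $s>0$ let $K_s\in\cK_d$ attain $\sQ(u+s\Delta)$. Using~\eqref{eq:touch} and $\langle u,uK_s\rangle\leq\sQ(u)$, we find that
\begin{equation}
\re\langle\Delta,u(U-bI)\rangle\leq a\re\langle\Delta,uK_s\rangle+O(s).
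\end{equation}
Every limit point of $K_s$ as $s\to0$ lies in $\cK^\star$. Thus no real linear functional strictly separates $u(U-bI)$ from the compact convex set $\{auK:K\in\cK^\star\}$. It follows that
\begin{equation}\label{eq:lagrange}
uU=bu+auK\quad\text{for some }K\in\cK^\star.
\end{equation}

Write $K_{ij}=V_iV_j^\dagger$, where each $V_i$ is a $d\times rd$ matrix with $V_iV_i^\dagger=I$. Put $v_i\coloneqq u_iV_i$ and $\xi\coloneqq\sum_iv_i$. Then $\|\xi\|_2^2=\sQ(u)$, so Lemma~\ref{lem:povm} gives a POVM with $v_i=M_i\xi$. The $i$th block of $uK$ is $\xi V_i^\dagger$. Multiplying the $i$th block of~\eqref{eq:lagrange} on the right by $V_i$ therefore gives
\begin{equation}\label{eq:lagrange-block}
\sum_{j:j\neq i}u_jU_{ji}V_i=bv_i+a\,\xi V_i^\dagger V_i.
\end{equation}
Both $V_j$ and $U_{ji}V_i$ are factors of $I$ of the same size, so $U_{ji}V_i=V_jW_{ji}$ for some unitary $W_{ji}$. Define
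\begin{equation}
\sigma\coloneqq\xi\xi^\dagger,\qquad y_{ij}\coloneqq\xi W_{ji},\qquad x_i\coloneqq\xi V_i^\dagger V_i,\qquad z_i\coloneqq\xi(I-V_i^\dagger V_i).
\end{equation}
Here $V_i^\dagger V_i$ is a projection and $v_iV_i^\dagger V_i=v_i$. Hence $M_ix_i=v_i$ and $M_iz_i=0$, and~\eqref{eq:structure} follows. Finally, $M_jy_{ij}=u_jU_{ji}V_i$, so~\eqref{eq:lagrange-block} is~\eqref{eq:stationary}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant} (Four or more matrices)}\label{app:general}

Let $r\geq4$ and suppose that~\eqref{eq:main-linear} fails. We derive a contradiction from the data provided by Lemma~\ref{lem:stationary}. Step~1 encodes the data in a positive measure on $[0,1)$. Steps~2--4 fix the signs of three integrals against this measure, and Step~5 shows that those signs are impossible.

Write $f\coloneqq f_r$, so that $1/2<f<1/\sqrt2$ and $a>2-\sqrt2$. Set
\begin{equation}
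\varepsilon\coloneqq2a-1=\frac{1-f}{1+f},\qquad\zeta(t)\coloneqq a+\beta t,\qquad p(t)\coloneqq(rt-1)(2-rt).
\end{equation}
We repeatedly use the identities
\begin{equation}\label{eq:constants}
2mf^2=m-1,\qquad2m(1-f^2)=r,\qquad1-a=af,\qquad1-f-f\varepsilon=\varepsilon.
\end{equation}
The affine function $\zeta$ is positive on $[0,1]$, because $\zeta(0)=a$ and $\zeta(1)=maf$. At the two roots of $p$, the identities~\eqref{eq:constants} give
\begin{equation}\label{eq:nodes}
\zeta(t)=c\,mt\quad\text{and}\quad1-t=c^2mt\qquad\text{for }(t,c)=(1/r,1)\text{ and }(t,c)=(2/r,f).
\end{equation}
These two roots are the nonzero eigenvalues of the POVM elements in the two known equality cases, namely equal states and the half-dimensional tuples of Appendix~\ref{app:examples}. All test functions below are chosen to be tight in both cases.

\medskip
\noindent\underline{\textbf{Step 1}: A spectral measure}
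\medskip

For a real function $\varphi$ on $[0,1]$, define
\begin{equation}
\LL[\varphi]\coloneqq\sum_i\langle x_i,\varphi(M_i)x_i\rangle=\int\varphi\,d\mu.
\end{equation}
Here $\mu$ is a positive measure with finite support, and $\LL[t^2]=1$ by~\eqref{eq:structure}.

Let $E_i$ be the projection onto $\ker(I-M_i)$. Since $\sum_{j:j\neq i}M_j=I-M_i$, we have $E_iM_j=0$ for $j\neq i$. Applying $E_i$ to~\eqref{eq:stationary} gives $(\zeta(1)+\eta)E_ix_i=0$. Also $E_iz_i=E_iM_iz_i=0$. Thus $E_i\sigma=0$, and $E_i$ annihilates all of the matrices $x_k$, $z_k$, and $y_{kl}$. In particular $\mu(\{1\})=0$. We may therefore use functions with a pole at $t=1$, assigning them the value $0$ there.

The following rules hold for real functions $\varphi$ and $\psi$ with $\psi(0)=0$:
\begin{align}
\sum_{i\neq j}\langle y_{ij},\psi(M_j)y_{ij}\rangle&=m\,\LL[\psi],\label{eq:R1}\\
\sum_{i\neq j}\langle\varphi(M_i)x_i,M_j\varphi(M_i)x_i\rangle&=\LL[(1-t)\varphi^2],\label{eq:R2}\\
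\sum_{i\neq j}\langle\varphi(M_i)x_i,M_jy_{ij}\rangle&=\LL[\varphi\zeta]+\eta\,\LL[t\varphi],\label{eq:R3}\\
\sum_i\|z_i\|_2^2&=\LL[rt-1].\label{eq:R4}
\end{align}
For~\eqref{eq:R1}, note that $\psi(M_j)z_j=0$, so that $\Tr[\psi(M_j)\sigma]=\langle x_j,\psi(M_j)x_j\rangle$. Rule~\eqref{eq:R2} is the POVM condition, and~\eqref{eq:R3} follows from~\eqref{eq:stationary}. For~\eqref{eq:R4}, we have $\LL[t]=\sum_j\Tr[M_j\sigma]=\Tr[\sigma]$ and $\sum_i\|z_i\|_2^2=r\Tr[\sigma]-\LL[1]$.

The three integrals that we study are
\begin{equation}
J_0\coloneqq\LL[p],\qquad J_1\coloneqq\LL[tp],\qquad J_2\coloneqq\LL\Big[\frac{p}{1-t}\Big].
\end{equation}

\medskip
\noindent\underline{\textbf{Step 2}: $J_2>0$}
\medskip

Let $\varphi\coloneqq\zeta/(1-t)$. By~\eqref{eq:R1}--\eqref{eq:R3},
\begin{equation}
0\leq\sum_{i\neq j}\big\|M_j^{1/2}\big(y_{ij}-\varphi(M_i)x_i\big)\big\|_2^2
=\LL\bigg[\frac{mt(1-t)-\zeta^2}{1-t}\bigg]-2\eta\,\LL[t\varphi].
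\end{equation}
The quadratic $mt(1-t)-\zeta^2$ vanishes at $1/r$ and $2/r$ by~\eqref{eq:nodes}, and it equals $-a^2$ at $0$. Since $p(0)=-2$, it is $a^2p/2$. Moreover, $\LL[t\varphi]>0$, because $\varphi>0$ on $[0,1)$ and $\LL[t^2]=1$. Hence
\begin{equation}\label{eq:J2}
J_2>0.
\end{equation}

\medskip
\noindent\underline{\textbf{Step 3}: An inequality from the kernels of the $M_i$}
\medskip

Two distinct isoclinic subspaces intersect trivially, so each fills at most half of the ambient space. The next lemma plays the role of this dimension count for general matrices.

\begin{lemma}[Kernel inequality]\label{lem:kernel}
Let $(\theta,\gamma)$ be either $(0,1-f)$ or $(1,a/2)$, and let $h$ be a nonnegative function on $[0,1]$. Define
\begin{align}
A&\coloneqq m(1-\gamma)^2t-2(1-\gamma)(f+\theta h)\zeta+(1-t)(f+\theta h)^2,\label{eq:def-A}\\
B&\coloneqq\frac{m\gamma^2t^2}{1-\theta t}-2\gamma h\zeta+(m-\theta+\theta t)h^2,\label{eq:def-B}\\
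\Psi&\coloneqq\frac Af+(m-\theta)B-(1-f)(rt-1).\label{eq:def-Psi}
\end{align}
Then $\LL[\Psi]\geq0$.
\end{lemma}

\begin{proof}
Let $N_i$ be the projection onto $\ker M_i$, and let
\begin{equation}
\Lambda_j\coloneqq fM_j+\frac{I-\theta M_j}{m-\theta}>0.
\end{equation}
For $i\neq j$ and a $d\times rd$ matrix $w$, define
\begin{equation}\label{eq:def-q}
q_{ij}(w)\coloneqq\max_{\chi:\,\chi=N_i\chi}\big\{2\re\langle\chi,w\rangle-\langle\chi,\Lambda_j\chi\rangle\big\}
=\Tr\big[(N_i\Lambda_jN_i)^{+}ww^\dagger\big],
\end{equation}
where $(\cdot)^+$ is the Moore--Penrose inverse. We bound
\begin{equation}
\Omega\coloneqq\sum_{i\neq j}q_{ij}\big(M_j(y_{ij}-fx_i)\big)
\end{equation}
from below and from above.

\smallskip
\emph{Lower bound.} Expanding and using~\eqref{eq:structure}, we find that
\begin{equation}
(y_{ij}-fx_i)(y_{ij}-fx_i)^\dagger=(1-f^2)z_iz_i^\dagger+(fy_{ij}-x_i)(fy_{ij}-x_i)^\dagger.
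\end{equation}
Since $q_{ij}(w)$ is linear in $ww^\dagger$, it follows that
\begin{equation}\label{eq:q-split}
q_{ij}\big(M_j(y_{ij}-fx_i)\big)=(1-f^2)\,q_{ij}(M_jz_i)+q_{ij}\big(M_j(fy_{ij}-x_i)\big).
\end{equation}
We have $\sum_{j:j\neq i}N_iM_jN_i=N_i$, and therefore $\sum_{j:j\neq i}N_i\Lambda_jN_i=(1+f)N_i$. Given matrices $w_j$, take the same $\chi=aN_i\sum_{j:j\neq i}w_j$ in~\eqref{eq:def-q} for every $j$. This gives
\begin{equation}\label{eq:q-jensen}
\sum_{j:j\neq i}q_{ij}(w_j)\geq a\,\bigg\|N_i\sum_{j:j\neq i}w_j\bigg\|_2^2.
\end{equation}
By~\eqref{eq:structure} and~\eqref{eq:stationary},
\begin{equation}
N_i\sum_{j:j\neq i}M_jz_i=z_i,\qquad
N_i\sum_{j:j\neq i}M_j(fy_{ij}-x_i)=(fa-1)N_ix_i=-aN_ix_i.
\end{equation}
Apply~\eqref{eq:q-jensen} to both terms of~\eqref{eq:q-split}, sum over $i$, and use~\eqref{eq:R4}. The result is
\begin{equation}\label{eq:Omega-lower}
\Omega\geq(1-f)\,\LL[rt-1]+a^3\mu(\{0\}).
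\end{equation}

\smallskip
\emph{Upper bound.} Let $\tilde h$ agree with $h$ on $(0,1]$ and vanish at $0$. Let $\tilde A$, $\tilde B$, and $\tilde\Psi$ be the functions~\eqref{eq:def-A}--\eqref{eq:def-Psi} with $\tilde h$ in place of $h$. Set
\begin{align}
w'_{ij}&\coloneqq(1-\gamma)y_{ij}-\big(fI+\theta\tilde h(M_i)\big)x_i,\\
w''_{ij}&\coloneqq\gamma M_j(I-\theta M_j)^{-1}y_{ij}-\tilde h(M_i)x_i,
\end{align}
where the inverse is understood as in Step~1. Then
\begin{equation}
M_j(y_{ij}-fx_i)=M_jw'_{ij}+(I-\theta M_j)w''_{ij}+\tilde h(M_i)x_i.
\end{equation}
The last term is annihilated by $N_i$, so it does not contribute to~\eqref{eq:def-q}. To the other two terms we apply the inequality
\begin{equation}
2\re\langle\chi,Hw\rangle-s\langle\chi,H\chi\rangle\leq s^{-1}\langle w,Hw\rangle\qquad(H\geq0,\ s>0),
\end{equation}
with $(H,s)=(M_j,f)$ and $(H,s)=(I-\theta M_j,1/(m-\theta))$, respectively. This yields
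\begin{equation}
\Omega\leq\frac1f\sum_{i\neq j}\langle w'_{ij},M_jw'_{ij}\rangle+(m-\theta)\sum_{i\neq j}\langle w''_{ij},(I-\theta M_j)w''_{ij}\rangle.
\end{equation}
By~\eqref{eq:R1}--\eqref{eq:R3}, the two sums are equal to
\begin{equation}
\LL[\tilde A]-2\eta(1-\gamma)\,\LL[t(f+\theta\tilde h)]\qquad\text{and}\qquad\LL[\tilde B]-2\eta\gamma\,\LL[t\tilde h].
\end{equation}
The subtracted terms are nonnegative, since $0<\gamma<1/2$ and $\tilde h\geq0$. Comparing with~\eqref{eq:Omega-lower}, we conclude that
\begin{equation}\label{eq:tilde-bound}
\LL[\tilde\Psi]\geq a^3\mu(\{0\}).
\end{equation}

\smallskip
\emph{The value at zero.} The functions $\tilde\Psi$ and $\Psi$ differ only at $0$. With $h_0\coloneqq h(0)$ and $s\coloneqq(m-\theta)h_0$,
\begin{equation}
\tilde\Psi(0)-\Psi(0)=\frac\theta f\Big[2h_0\big((1-\gamma)a-f\big)-h_0^2\Big]+2\gamma as-s^2.
\end{equation}
If $\theta=1$, then $(1-\gamma)a=a(1-a/2)\leq1/2<f$. So the first term is nonpositive in both cases. The remaining terms are at most $\gamma^2a^2\leq a^3$. Hence $\LL[\Psi]\geq\LL[\tilde\Psi]-a^3\mu(\{0\})\geq0$ by~\eqref{eq:tilde-bound}.
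\end{proof}

\medskip
\noindent\underline{\textbf{Step 4}: $J_0\leq0$ and $J_1>0$}
\medskip

Apply Lemma~\ref{lem:kernel} with $\theta=0$, $\gamma=1-f$, and $h=\gamma\zeta/m$. The affine function $mt-2\zeta+1-t$ vanishes at $1/r$ and equals $-\varepsilon$ at $0$, so $A=f^2\varepsilon(rt-1)$. Also $mB=(1-f)^2(m^2t^2-\zeta^2)$. By~\eqref{eq:constants},
\begin{equation}
\Psi=(1-f)^2(m^2t^2-\zeta^2)-\varepsilon(rt-1).
\end{equation}
This quadratic vanishes at $1/r$ and $2/r$ by~\eqref{eq:constants} and~\eqref{eq:nodes}, and it equals $\varepsilon-\varepsilon^2>0$ at $0$. Thus $\Psi=-\frac12\varepsilon(1-\varepsilon)p$, and
\begin{equation}\label{eq:J0}
J_0\leq0.
\end{equation}
Next, polynomial division gives
\begin{equation}
\frac{p}{1-t}=r^2t+r(r-3)-\frac{m(m-1)}{1-t}.
\end{equation}
Multiply by $p$ and apply $\LL$. The left-hand side becomes nonnegative, so~\eqref{eq:J2} and~\eqref{eq:J0} imply
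\begin{equation}\label{eq:J1}
r^2J_1\geq m(m-1)J_2-r(r-3)J_0>0.
\end{equation}

\medskip
\noindent\underline{\textbf{Step 5}: The contradiction}
\medskip

Apply Lemma~\ref{lem:kernel} with $\theta=1$, $\gamma=a/2$, and the positive affine function
\begin{equation}
h(t)\coloneqq\kappa\Big(\lambda+\Big(\frac1f-1\Big)rt\Big),\qquad
\kappa\coloneqq\frac\gamma m=\frac{1-f}{r},\qquad\lambda\coloneqq2-\frac1f.
\end{equation}
The two expressions for $\kappa$ agree by~\eqref{eq:constants}, and they show that $1-\gamma=f+\kappa$.

At each of the two points $(t,c)$ in~\eqref{eq:nodes}, we have $h(t)=\kappa/c$. Substituting~\eqref{eq:nodes} into~\eqref{eq:def-A} and~\eqref{eq:def-B} gives, at these points,
\begin{align}
A&=mt\big(1-\gamma-c(f+h)\big)^2=mtf^2(1-c)^2,\\
B&=\frac{\kappa^2}{c^2}\big(m^2t-2m(1-t)+m-1+t\big)=\frac{\kappa^2r(rt-1)}{c^2}.
\end{align}
Hence $\Psi(1/r)=0$. At $t=2/r$, the identities~\eqref{eq:constants} give $A/f=f\varepsilon$ and $(m-1)B=\varepsilon$, so $\Psi(2/r)=f\varepsilon+\varepsilon-(1-f)=0$. Since $(1-t)\Psi$ is a polynomial of degree at most four, there are real numbers $c_0,c_1,c_2$ such that
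\begin{equation}\label{eq:partial-fractions}
\Psi(t)=p(t)\Big(c_0-c_1t-\frac{c_2}{1-t}\Big).
\end{equation}
We now determine their signs.

Comparing the poles at $t=1$ and using $p(1)=-m(m-1)$, we get
\begin{equation}
c_2=\gamma^2=\frac{a^2}4>0.
\end{equation}
Comparing the coefficients of $t^3$ as $t\to\infty$, we get
\begin{equation}
r^2c_1=\Big(m-1-\frac1f\Big)(h')^2\geq0,
\end{equation}
where $h'$ is the slope of $h$. Here we use $r\geq4$, which gives $m-1\geq2>1/f$.

For $c_0$, evaluating~\eqref{eq:partial-fractions} at $0$ gives $2c_0=a^2/2-\Psi(0)$. From $h(0)=\kappa\lambda$, $1-a=af$, $f\lambda=2f-1$, and $(m-1)\kappa=af^2$, we compute
\begin{align}
\frac{A(0)}f&=\frac{(f+\kappa\lambda)^2-2a(f+\kappa)(f+\kappa\lambda)}{f}\notag\\
&=-f\varepsilon+2a\kappa(2f-1)-2a\kappa+\frac{\kappa^2\lambda(\lambda-2a)}f,\\
(m-1)B(0)&=a^2f^2\lambda(f^2\lambda-a).
\end{align}
In addition, $1-f-f\varepsilon=\varepsilon=a^2(1-f^2)=a^2/2+a\kappa$. Adding these contributions yields
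\begin{equation}
2c_0=a\kappa(3-4f)+\frac{\kappa^2\lambda(2a-\lambda)}f+a^2f^2\lambda(a-f^2\lambda).
\end{equation}
Each term is positive, because $4f<2\sqrt2<3$ and $0<\lambda<2-\sqrt2<a$. So $c_0>0$.

Lemma~\ref{lem:kernel}, together with~\eqref{eq:J2}, \eqref{eq:J0}, and~\eqref{eq:J1}, now gives
\begin{equation}
0\leq\LL[\Psi]=c_0J_0-c_1J_1-c_2J_2<0.
\end{equation}
This contradiction proves Theorem~\ref{thm:constant}. \qed

\subsection{Proof of Proposition~\ref{prop:examples} (Attainable points on the parabola)}\label{app:examples}

For $x=0$, take mutually orthogonal states. For $x>0$, an equi-isoclinic tight fusion frame with parameter $x$ is a tuple of projections $\Pi_1,\ldots,\Pi_r$ of a common rank $k\geq1$ such that
\begin{equation}\label{eq:eitff}
\Pi_i\Pi_j\Pi_i=x^2\Pi_i\quad(i\neq j),\qquad\sum_i\Pi_i=(1+mx^2)I.
\end{equation}
The states $\rho_i\coloneqq\Pi_i/k$ then have $F_U=x$ and $F_H=x^2$. For every state $\sigma$, the Cauchy--Schwarz inequality gives $F(\rho_i,\sigma)\leq\sqrt{\Tr[\Pi_i\sigma]}$. By~\eqref{eq:Q-barycenter} and Cauchy--Schwarz again, $\sQ\leq r(1+mx^2)$, that is, $\FSDP\leq x^2$. Since $\FSDP\geq F_H$, we have $\FSDP=x^2$.

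It remains to satisfy~\eqref{eq:eitff} for the four nonzero values of $x$. The constructions are known~\cite{LS73,FGI24}, and we recall them for completeness. For $x=1$, take $\Pi_i=I$.

For $x=f_r$, let $G_1,\ldots,G_m$ be traceless, pairwise anticommuting Hermitian unitaries, for example suitable tensor products of Pauli matrices. Let $s_1,\ldots,s_r\in\mathbb R^m$ be the unit vectors of a regular simplex, so that $s_i\cdot s_j=-1/m$ for $i\neq j$ and $\sum_is_i=0$. The matrices $\Gamma_i\coloneqq\sum_l(s_i)_lG_l$ are traceless Hermitian unitaries with
\begin{equation}
\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=-\frac2mI\quad(i\neq j),\qquad\sum_i\Gamma_i=0.
\end{equation}
The projections $\Pi_i\coloneqq(I+\Gamma_i)/2$ therefore have equal rank and satisfy
\begin{equation}
\Pi_i\Pi_j\Pi_i=\frac12\Big(1-\frac1m\Big)\Pi_i=f_r^2\,\Pi_i,\qquad\sum_i\Pi_i=\frac r2I=(1+mf_r^2)I.
\end{equation}

Finally, Naimark complementation turns a solution of~\eqref{eq:eitff} with parameter $x$ into one with parameter $x'\coloneqq1/(mx)$. Write $\Pi_i=L_iL_i^\dagger$ with $L_i^\dagger L_i=I_k$. The block Gram matrix $H\coloneqq(L_i^\dagger L_j)_{i,j}$ equals $I+xU$ for some $U\in\cU_k$, and its spectrum lies in $\{0,1+mx^2\}$. Hence
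\begin{equation}
H'\coloneqq\frac{(1+mx^2)I-H}{mx^2}=I-x'U
\end{equation}
has spectrum in $\{0,1+m(x')^2\}$. Factor $H'=(L')^\dagger L'$ with $L'=[L_1'\ \cdots\ L_r']$ of full row rank. Then $L'(L')^\dagger=(1+m(x')^2)I$, and the projections $L_i'(L_i')^\dagger$ satisfy~\eqref{eq:eitff} with parameter $x'$. Taking $x=1$ and $x=f_r$ gives $x'=1/m$ and $x'=g_r$. \qed

\end{document}
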